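\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\langle #1\rangle}
\begin{document}

\begin{center}
{\large\bf Identification of couplings and noise correlations\\
from the stationary distribution of positively driven\\
Langevin networks with multiplicative noise}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Synchrony in a stochastic ensemble may come from couplings or from spatially correlated noise. In a linear model with additive Gaussian noise, the stationary distribution cannot tell which. We show that multiplicative noise can remove this ambiguity. We consider $N$ nonnegative Langevin units with purely multiplicative noise $x_i^\kappa\eta_i$ ($1/2\le\kappa\le1$) of unknown positive definite covariance. Relaxation and coupling are unknown continuous functions of at most linear growth. The drive to each unit is nonnegative, independent of its own state, and positive when the other units are silent. We prove that the stationary distribution determines $\kappa$ and every noise correlation coefficient. If the graph of nonzero correlations is connected, or if the noise strength is known to be uniform, it determines the whole model up to the unit of time. No sparsity, acyclicity, detailed balance or genericity is assumed. For $\kappa=1$ we obtain the lower tail to leading exponential order, and show that the joint distribution of two uninhibited units fixes their noise correlation even when all other units are unobserved. For stable excitatory linear networks with $\kappa=1$, the identification survives correlated additive noise of any strength outside a discrete set.
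\end{abstract}

\noindent{\it PACS No.}: 05.10.Gg, 05.40.Ca, 02.30.Zz, 84.35.+i

\section{Introduction}

Units of a noisy ensemble may fluctuate together because they act on one another or because they share noise. Separating these causes is an old problem in neuroscience \cite{Perkel} and in ecology \cite{Liebhold}. It is hardest when only equal-time data are available, as in destructive measurements of single cells \cite{Weinreb}.

Hasegawa \cite{Hasegawa} studied a Langevin model which contains both causes, with additive and multiplicative noise. By a second-moment method he found that the synchrony ratio rises with the coupling and with the spatial correlation. A measured synchrony therefore does not say how much each contributes. He also stressed that correlated multiplicative noise gives a non-Gaussian stationary distribution, for which he could find no formula, and that a Gaussian approximation misrepresents the information in it. This leads to the question whether the true distribution separates what the second moments mix.

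For linear dynamics with additive Gaussian noise it does not. Let $\Sigma$ and $D$ be any positive definite matrices and $\Omega$ any antisymmetric matrix. The model with drift matrix $(\Omega-D/2)\Sigma^{-1}$ and noise covariance $D$ has the stationary covariance $\Sigma$. Every nonsingular noise correlation is thus compatible with every such distribution. The uniqueness theorems closest to our problem accordingly take the noise to be known \cite{Dettling,Vicente,SD1,SD2} or uncorrelated between units \cite{Recke}.

In this paper both the network and the noise covariance are unknown. We treat nonnegative units with purely multiplicative noise, a positive resting drive and no self-coupling. Theorem 1 shows that the stationary distribution determines all noise correlation coefficients. For connected correlations or uniform noise strength it also determines all coupling and relaxation functions, up to the unit of time. The proof needs no formula for the distribution. The noise is recovered near the corner where all units are almost silent, and the couplings are then recovered on the faces where one unit is silent.

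Section 2 gives the model and three theorems, on uniqueness, on the lower tail and on additive noise. Related studies, the role of the assumptions and neuronal ensembles are discussed in Sec.~3. Section 4 concludes. The longer proofs are in Appendices A--C.

\section{Formulation}

\subsection{Adopted model}

We consider variables $x_i\ge0$ ($i=1,\dots,N$; $N\ge2$) obeying
\begin{equation}
\frac{dx_i}{dt}=F_i(x_i)+H_i(x)+x_i^\kappa\,\eta_i(t), \label{model}
\end{equation}
where the $\eta_i$ are zero-mean Gaussian white noises with
\begin{equation}
\av{\eta_i(t)\eta_j(t')}=C_{ij}\,\delta(t-t'),\qquad C_{ij}=\alpha_i\alpha_jc_{ij},\quad \alpha_i>0,\quad c_{ii}=1 .
\end{equation}
The model is called {\it admissible} if the following hold.
\begin{itemize}
\item[(M1)] $1/2\le\kappa\le1$, and $C$ is positive definite.
\item[(M2)] $F_i$ and $H_i$ are continuous on $[0,\infty)$ and $[0,\infty)^N$, with at most linear growth. Moreover $F_i(0)=0$, $H_i\ge0$, and $H_i$ does not depend on $x_i$.
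\item[(M3)] $H_i(0)>0$ for every $i$.
\end{itemize}
The range of $\kappa$ runs from Poisson-like noise to noise proportional to the activity. The function $H_i$ may increase in some variables and decrease in others, so that excitation, inhibition and feedback loops are allowed. The {\it correlation graph} joins $i\ne j$ when $c_{ij}\ne0$. The noise strength is {\it uniform} if all $\alpha_i$ are equal.

In the Stratonovich representation the generator is
\begin{equation}
L=\frac12\sum_{ij}C_{ij}x_i^\kappa x_j^\kappa\,\partial_i\partial_j+\sum_ia_i\,\partial_i,
\qquad a_i=F_i+H_i+\frac\kappa2C_{ii}x_i^{2\kappa-1}.
\end{equation}
A {\it stationary distribution} is a probability measure $p$ on $[0,\infty)^N$ which solves the weak Fokker--Planck equation
\begin{equation}
\int Lg\,dp=0\qquad\mbox{for all }g\in C_c^\infty(\mathbb R^N). \label{FPE}
\end{equation}
We assume neither that $p$ is unique nor that it has finite moments. Throughout, we write
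\[
b_i=a_i(0)>0,\qquad q_i=2b_i/C_{ii},\qquad \Gamma[z]=\sum_{ij}\Gamma_{ij}z_iz_j .
\]

The model of Ref.~\cite{Hasegawa}, without additive and input noise, is the case
\begin{equation}
\kappa=1,\quad F_i=-\lambda x_i,\quad H_i=H\Big(\frac wZ\sum_{j\ne i}x_j+I\Big),\quad \alpha_i=\alpha,\quad c_{ij}=c_M\ (i\ne j), \label{homog}
\end{equation}
with $Z=N-1$ and $H(u)=\max(u,0)/\sqrt{1+u^2}$. It is admissible for $I>0$, $-1/Z<c_M<1$ and any real $w$. A stationary distribution exists whenever $F_i=-\lambda_ix_i$ with $\lambda_i>0$ and the $H_i$ are bounded. Indeed $L\sum_i(1+x_i)^\epsilon\to-\infty$ at infinity for small $\epsilon>0$, so time averages are tight and their limit points satisfy Eq.~(\ref{FPE}).

\subsection{Uniqueness of the model}

Multiplying $F_i$, $H_i$ and $C$ by one constant only changes the unit of time, and leaves $p$ unchanged.

\begin{theorem}
Let two admissible models $(\kappa,F,H,C)$ and $(\kappa',F',H',C')$ have a common stationary distribution, and put $\tau_i=(\alpha_i'/\alpha_i)^2$.

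{\rm(a)} We have $\kappa'=\kappa$ and $c'_{ij}=c_{ij}$ for all $i,j$. The ratio $\tau_i$ is constant on each connected component of the correlation graph.

{\rm(b)} If all $\tau_i$ equal one number $\tau$, then
\[
C'=\tau C,\qquad F_i'=\tau F_i,\qquad H_i'=\tau H_i\qquad\mbox{for all }i .
\]
In particular this holds if the correlation graph is connected, or if both models have uniform noise strength.
\end{theorem}

We prove a stronger, linear statement, in which the second operator need not generate any process. Let
\begin{equation}
M=\frac12\sum_{ij}\big(\Gamma_{ij}x_i^\kappa x_j^\kappa+\Delta_{ij}\big)\partial_i\partial_j+\sum_iv_i\,\partial_i,
\qquad v_i=f_i(x_i)+e_i(x). \label{M}
\end{equation}
Here $\Gamma$ and $\Delta$ are real symmetric matrices, $f_i$ and $e_i$ are continuous with at most linear growth, $f_i(0)=0$, and $e_i$ does not depend on $x_i$. No signs are prescribed. These operators form a linear space which contains $L$.

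\begin{proposition}
Let $p$ be a stationary distribution of an admissible model, and let $\int Mg\,dp=0$ for all $g\in C_c^\infty(\mathbb R^N)$. Put $\tau_i=\Gamma_{ii}/C_{ii}$. Then $\Delta=0$ and
\begin{equation}
\Gamma_{ij}=\tau_iC_{ij}=\tau_jC_{ij}\qquad\mbox{for all }i,j. \label{rigid}
\end{equation}
If all $\tau_i$ equal $\tau$, then $M=\tau L$.
\end{proposition}

\begin{proof}
Appendix A shows that the support of $p$ is the whole orthant and that $\Delta=0$. Equation (\ref{rigid}) is the main step, and is proved in Appendix C. For the last assertion, replace $M$ by $M-\tau L$. Then $M=v\cdot\nabla$, and we must show that $v=0$.

Suppose $e_i(x^0)\ne0$. We may take $x_i^0=0$ and, changing the sign of $M$, $e_i(x^0)>0$. Let $\phi(t)=e^{-1/t}$ for $t>0$ and $\phi(t)=0$ otherwise, and put
\[
t(x)=\delta^2-\sqrt\delta\,x_i-\sum_{j\ne i}(x_j-x_j^0)^2 .
\]
The part of the orthant where $t>0$ lies within $O(\delta)$ of $x^0$ and has positive $p$-measure. Hence $\phi(t)$ agrees on the orthant with a test function. On that part
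\[
M\phi(t)=-\phi'(t)\,\big[\sqrt\delta\,v_i+O(\delta)\big]<0
\]
for small $\delta$, which is a contradiction. Thus all $e_i$ vanish.

Let $\chi_r(x)=\chi(x/r)$, where $\chi\in C_c^\infty$, $0\le\chi\le1$ and $\chi=1$ near the origin. Take the test function $h(x_i)\chi_r(x)$ with $h'\in C_c^\infty(0,\infty)$. By linear growth, $v\cdot\nabla\chi_r$ is bounded uniformly in $r\ge1$, and it tends to zero pointwise as $r\to\infty$. Therefore $\int f_i(x_i)h'(x_i)\,dp=0$. Since $p$ has full support, $f_i=0$.
\end{proof}

\begin{proof}[Proof of Theorem 1]
Appendix A gives $\kappa'=\kappa$. Apply Proposition 1 with $M=L'$. By Eq.~(\ref{rigid}), either $C_{ij}=C'_{ij}=0$, or $\tau_i=\tau_j$ and $C'_{ij}=\tau_iC_{ij}$. This proves (a). In case (b) we get $L'=\tau L$, hence $C'=\tau C$ and $F_i'+H_i'=\tau(F_i+H_i)$. Setting $x_i=0$ separates the two terms.
\end{proof}

\subsection{Synchrony in the lower tail}

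For $\kappa=1$ the noise correlation can be read off directly. In this case $b_i=H_i(0)$. For $k\in[0,\infty)^N$ define
\begin{equation}
V(k)=\inf_\omega\int_0^\infty\Big\{\frac12C^{-1}[\dot\omega(t)]+\sum_ib_ik_i\,e^{\omega_i(t)}\Big\}dt, \label{V}
\end{equation}
where $\omega$ runs over locally absolutely continuous paths in $\mathbb R^N$ with $\omega(0)=0$. This function depends only on $C$ and the resting drives $b_i$. We call unit $i$ {\it uninhibited} if $H_i(x)\ge H_i(0)$ for all $x$.

\begin{theorem}
{\rm(a)} For every stationary distribution of an admissible model with $\kappa=1$,
\begin{equation}
\lim_{R\to\infty}\,-\frac1{\sqrt R}\ln\int e^{-R\,k\cdot x}\,dp=V(k) \label{tail}
\end{equation}
for all $k\in(0,\infty)^N$. The same holds for $k\in[0,\infty)^N$ if every unit with $k_i>0$ is uninhibited.

{\rm(b)} Consider two admissible models with $\kappa=1$, possibly of different sizes, in both of which units 1 and 2 are uninhibited. If $(x_1,x_2)$ has the same stationary distribution in both, then $c'_{12}=c_{12}$.
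\end{theorem}

Part (a) is proved in Appendix B and part (b) in Appendix C. Appendix B also shows that $V$ is homogeneous of degree $1/2$ and differentiable on the open orthant and on each open face, with
\begin{equation}
\frac12C[\zeta]=b\cdot k,\qquad V=2\sum_i\zeta_i,\qquad \zeta_i=k_i\,\partial_iV, \label{eik}
\end{equation}
where $\zeta_i=0$ if $k_i=0$.

Consider the model (\ref{homog}) and its global variable $X=N^{-1}\sum_ix_i$. At $k_i=1/N$ symmetry gives $\zeta_i=V/2N$, so that $V^2=8NH(I)/[\alpha^2(1+Zc_M)]$. De Bruijn's Tauberian theorem \cite[Thm.~4.12.9]{BGT} says, for a variable $Y\ge0$ and $a>0$, that $\ln\av{e^{-RY}}\sim-2\sqrt{aR}$ as $R\to\infty$ is equivalent to $\ln p(Y\le\epsilon)\sim-a/\epsilon$ as $\epsilon\to0$. Hence
\begin{equation}
\lim_{\epsilon\to0}\epsilon\ln p(X\le\epsilon)=-\frac{2NH(I)}{\alpha^2(1+Zc_M)}\qquad\mbox{for every }w .
\end{equation}
For $w\ge0$ the units are uninhibited, and in the same way $\epsilon\ln p(x_1\le\epsilon)\to-2H(I)/\alpha^2$. Therefore
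\begin{equation}
c_M=\lim_{\epsilon\to0}\frac NZ\left(\frac{\ln p(x_1\le\epsilon)}{\ln p(X\le\epsilon)}-\frac1N\right)\qquad\mbox{for }w\ge0. \label{cM}
\end{equation}
The synchrony ratio of Ref.~\cite{Hasegawa} is $S=(N/Z)(\rho/\gamma-1/N)$, where $\gamma$ and $\rho$ are the variances of $x_1$ and $X$. Equation (\ref{cM}) is the same expression, with the ratio of variances replaced by a ratio of logarithmic tail probabilities. This replacement removes the contribution of the coupling exactly.

\subsection{Additive noise}

With additive noise the variables leave the orthant, and its boundary is no longer available. Nevertheless Proposition 1 gives a result for the linear network
\begin{equation}
\frac{dx_i}{dt}=-\lambda_ix_i+\sum_{j\ne i}w_{ij}x_j+I_i+x_i\eta_i(t)+\xi_i(t),\qquad x\in\mathbb R^N. \label{lin}
\end{equation}
Here $\xi$ is Gaussian white noise, independent of $\eta$, with covariance $\beta^2D$. Let $A_{ij}=w_{ij}$ for $i\ne j$ and $A_{ii}=-\lambda_i+C_{ii}/2$. This matrix governs the mean.

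\begin{theorem}
Assume that $w_{ij}\ge0$, $I_i>0$, all eigenvalues of $A$ have negative real part, $D$ is positive semidefinite, and $C$ is positive definite with a connected correlation graph. There is a set ${\cal E}\subset(0,\infty)$, finite in every bounded interval, with the following property. For $\beta\ge0$ outside ${\cal E}$, any network of the form (\ref{lin}) with the same stationary distribution has the parameters $\tau\,(\lambda,w,I,C,\beta^2D)$ for a constant $\tau$. The second network may have couplings and inputs of any sign and any noise covariances. Connectedness is not needed if the multiplicative noise strength is uniform in both networks.
\end{theorem}

\begin{proof}
Let $\Phi(t)$ be the propagator from time $-t$ to time $0$ of Eq.~(\ref{lin}) without $I$ and $\xi$. Its entries are nonnegative and its mean is $e^{tA}$. By independence of increments, the mean of $\sup_{n\le t\le n+1}\|\Phi(t)\|$ decays exponentially in $n$. Thus $\Phi(t)$ decays exponentially almost surely, and the stationary distribution $p_\beta$ exists and is unique. Given $\eta$, the stationary state is Gaussian with mean $m=\int_0^\infty\Phi I\,dt$ and covariance $\beta^2\Sigma$, where $\Sigma=\int_0^\infty\Phi D\Phi^Tdt$. The characteristic function of $p_\beta$ is therefore
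\[
\big\langle\exp\big(\mathrm i\,k\cdot m-s\,\Sigma[k]/2\big)\big\rangle,\qquad s=\beta^2 .
\]
It is continuous and bounded by one for $\mathrm{Re}\,s\ge0$, and holomorphic for $\mathrm{Re}\,s>0$. By Fourier inversion, $\int f\,dp_\beta$ is continuous for $\beta\ge0$ and analytic for $\beta>0$, for every $f\in C_c^\infty$.

Let ${\cal M}$ be the space of operators (\ref{M}) with $\kappa=1$ and affine $v$. In the uniform case we also require all $\Gamma_{ii}$ to be equal. Let $d=\dim{\cal M}$. At $\beta=0$ the model is admissible. By Proposition 1, the functionals $M\mapsto\int Mg\,dp_0$ have a one-dimensional common kernel in ${\cal M}$. We can therefore choose test functions $g_1,\dots,g_{d-1}$ such that
\begin{equation}
T_\beta:\ M\mapsto\Big(\int Mg_l\,dp_\beta\Big)_{l=1}^{d-1} \label{T}
\end{equation}
has rank $d-1$ at $\beta=0$. Some maximal minor of $T_\beta$ is then nonzero near $\beta=0$ and analytic for $\beta>0$. Let ${\cal E}$ be its zero set. For $\beta\notin{\cal E}$ the kernel of $T_\beta$ is a line, and it contains the generators of both networks.
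\end{proof}

\section{Discussion}

\subsection{A comparison with related studies}

For linear Gaussian models with a known noise covariance and a given graph, Dettling {\it et al.} \cite{Dettling} proved that the drift is identified when the graph has no reciprocal connections. Vicente and Salehkaleybar \cite{Vicente} treat reciprocal connections and latent variables, with known diagonal noise. Recke and Hansen \cite{Recke} allow unknown non-Gaussian L\'evy noise whose cumulant tensors are diagonal. They identify a linear drift up to scale for generic parameters on a connected graph. Schwank and Drton recover nonparametric drifts on acyclic graphs \cite{SD1}, and give curvature conditions for uniqueness on graphs with cycles \cite{SD2}. The unknown in these two papers is the drift. A method for inferring coupling forces from stationary snapshots is proposed in Ref.~\cite{Snap}.

Theorem 1 concerns a different class of noise. Within this class it allows an unknown noise covariance, an unknown graph with arbitrary cycles and nonparametric couplings at the same time, with no exceptional parameters. Theorem 2(b) also allows any number of hidden units.

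Several of our tools are classical. The logarithmic transformation leading to a control problem goes back to Fleming \cite{Fleming}, and $V$ is a distance of Agmon's type \cite{Agmon}. For uncoupled linear units with $\kappa=1$, the stationary variables are exponential functionals of Brownian motion. Their one-dimensional law was found by Dufresne \cite{Dufresne}, and Baudoin and O'Connell \cite{BO} derived a Schr\"odinger equation for their joint transform. For square-root noise it is well known that the inward drift governs the boundary behavior of the density \cite{EM}. Estimation from Eq.~(\ref{FPE}) follows Hansen and Scheinkman \cite{HS}, and the use of a nonvanishing minor in Theorem 3 parallels Refs.~\cite{Dettling,Recke}. The main new step is the rigidity of the noise covariance, Eq.~(\ref{rigid}).

\subsection{Role of the assumptions}

Condition (M3) cannot be dropped. Take $N=2$, $\kappa=1$ and
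\[
\frac{dx_1}{dt}=1-x_1+x_1\eta_1,\qquad \frac{dx_2}{dt}=w(x_1-x_2)+x_2\eta_2,\qquad
C=\begin{pmatrix}2&1\\1&2w\end{pmatrix},
\]
with $w>1/4$. In the variables $u_1=\ln x_1$ and $u_2=\ln(x_2/x_1)$ the generator is
\[
(\partial_1+e^{-u_1}-1)(\partial_1-\partial_2)+w\,(\partial_2+e^{-u_2}-1)\,\partial_2 .
\]
Integration by parts shows that the density $\prod_i\exp(-u_i-e^{-u_i})$ is stationary for every $w$. This is a product form of the kind studied in Ref.~\cite{OO}. Here $c_{12}=1/(2\sqrt w)$ takes every value in $(0,1)$, and the only assumption that fails is $H_2(0)>0$.

The absence of self-coupling is not used in Appendices A--C, so Theorems 1(a) and 2 hold without it. It is needed for Theorem 1(b). For instance, if $p$ has a smooth positive density and $j$ is a small smooth divergence-free field with compact support in the open orthant, then adding $j/p$ to the drift preserves $p$.

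Some condition on the $\tau_i$ is also necessary, because two independent subnetworks can be run at different speeds. We have not decided whether couplings alone fix the relative speeds of different components of the correlation graph. For nonlinear networks with additive noise we make no claim.

\subsection{Application to neuronal ensembles}

Let $x_i$ be the firing rate of neuron $i$, with $F_i=-\lambda_ix_i$ and $H_i=H(\sum_{j\ne i}w_{ij}x_j+I_i)$. Take $H$ as in Eq.~(\ref{homog}), $\lambda_i>0$, $I_i>0$, and noise satisfying (M1) with connected correlations or uniform strength. Fix the unit of time by $\lambda_1=1$. Since $H$ is strictly increasing for positive arguments, Theorem 1 shows that the equal-time distribution of rates determines the direction, sign and size of every $w_{ij}$, together with all $I_i$, $\lambda_i$ and $C_{ij}$.

The proofs use rare events, but a parametric estimate need not take a tail limit. Suppose that the generator of such an identified model lies in a known $d$-dimensional linear space of operators (\ref{M}), as it does for $H_i=I_i+\sum_{j\ne i}w_{ij}h(x_j)$ with known $h$ and $\kappa$. As in Eq.~(\ref{T}), Proposition 1 provides $d-1$ test functions whose matrix of averages has the generator as its only null direction. The entries are averages of bounded functions. Hence $n$ independent snapshots determine this direction with an error of order $n^{-1/2}$ in probability. The test functions and the constant depend on the model, and we have no uniform bound on the latter.

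\section{Conclusion}

We have studied what the stationary distribution reveals about an admissible Langevin network, that is, one with nondegenerate purely multiplicative noise, a positive resting drive and no self-coupling. We have proved the following.
(i) It determines the noise exponent and all noise correlation coefficients.
(ii) For connected correlations or uniform noise strength, it determines the whole nonlinear model up to the unit of time.
(iii) For $\kappa=1$, its joint lower tail is independent of the couplings to leading exponential order, and two uninhibited units reveal their noise correlation without the rest of the network.
(iv) For stable excitatory linear networks with $\kappa=1$, item (ii) persists under correlated additive noise, apart from a discrete set of noise strengths.

Quantitative stability in the nonparametric class, and nonlinear networks with additive noise, remain open.

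\appendix
\section*{Appendix A: Support and tilted averages}
\renewcommand{\theequation}{A\arabic{equation}}\setcounter{equation}{0}

In the appendices $p$ and $M$ are as in Proposition 1, and $M=L$ is always allowed. The functions $\phi$ and $\chi_r$ are those of Sec.~2.2. The letter $K$ denotes constants, and $\Gamma_J$ is the principal submatrix with indices in $J$.

\begin{lemma}
The support ${\cal S}$ of $p$ is $[0,\infty)^N$.
\end{lemma}

\begin{proof}
Let $O_J$ be the open face on which exactly the coordinates in $J$ are positive. Choose a maximal $J$ such that $O_J$ meets ${\cal S}$. Every point of ${\cal S}$ with $x_j>0$ for all $j\in J$ then lies in $O_J$.

We first use Hopf's argument to show that $O_J\subset{\cal S}$. Otherwise $O_J$ contains a closed ball $|x_J-x^0|\le r$, $r>0$, whose boundary meets ${\cal S}$ and whose interior does not. Put $t=r^2+\delta-|x_J-x^0|^2$. Let $g$ be $\phi(t)$ times a cutoff in the other coordinates which equals one near zero. At points of ${\cal S}$ where $t>0$, we have $t\le\delta$ and $|\nabla t|\ge2r$. Since $\phi''/\phi'\to\infty$ as $t\downarrow0$, at these points
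\[
Lg=\frac12\phi''(t)\sum_{i,j\in J}C_{ij}x_i^\kappa x_j^\kappa\,\partial_it\,\partial_jt+\phi'(t)\,Lt>0
\]
for small $\delta$. This contradicts Eq.~(\ref{FPE}).

Now suppose that some $i$ is not in $J$. Choose a point of $O_J$ so close to the origin that $a_i>0$ there, and a nonnegative bump function $h$ supported very near it. On ${\cal S}$ we have $L(x_ih)=a_ih$, which again contradicts Eq.~(\ref{FPE}). Thus $O_J$ is the open orthant.
\end{proof}

For $k\in(0,\infty)^N$ and $R>0$, let $\av{\cdot}$ from now on denote the average under the probability measure proportional to $e^{-Rk\cdot x}p$. Apply the hypothesis on $M$ to $\chi_re^{-Rk\cdot x}$ and let $r\to\infty$. This gives the exact identity
\begin{equation}
\frac12\av{\Gamma[z]}+\frac R2\Delta[k]=\av{k\cdot v},\qquad z_i=\sqrt R\,k_ix_i^\kappa . \label{id}
\end{equation}
Let $R\to\infty$ with $k$ in a compact subset of the open orthant. Since $0\in{\cal S}$, the normalization is at least $e^{-o(R)}$. Each region $|x|\ge\delta$ therefore makes an exponentially small contribution to every polynomial moment. In particular $\av{v}\to v(0)$ and $\av{a}\to b$. Taking $M=L$, and using that $C$ is positive definite, we obtain
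\begin{equation}
\frac1{KR}\le\av{|x|^{2\kappa}}\le\frac KR\qquad\mbox{for large }R. \label{scale}
\end{equation}
This has three consequences.

First, $\av{\Gamma[z]}$ is bounded. Equation (\ref{id}) then forces $\Delta[k]=0$ for all positive $k$, so that $\Delta=0$.

Second, $\av{|x|^{2\kappa'}}=o(1/R)$ for every $\kappa'>\kappa$. Thus Eq.~(\ref{scale}) can hold for only one exponent, and $p$ determines $\kappa$.

Third, Jensen's inequality gives $\av{|x|}\le KR^{-1/(2\kappa)}$. Integration in $R$ at $k=(1,\dots,1)$ yields
\begin{equation}
-\ln\int e^{-R\sum_ix_i}dp=\begin{cases}O(\sqrt R)&\mbox{for }\kappa=1,\\ o(\sqrt R)&\mbox{for }\kappa<1.\end{cases} \label{norm}
\end{equation}

The next lemma is a standard consequence of convexity.

\begin{lemma}
Let $\nu_m$ be measures on $[0,\infty)^d$, let $n_m\to\infty$, and suppose that
\[
\Lambda_m(k)=-n_m^{-1}\ln\int e^{-n_mk\cdot y}\,d\nu_m(y)
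\]
stays bounded on compact subsets of $(0,\infty)^d$. Along a subsequence, $\Lambda_m$ converges locally uniformly to a concave nondecreasing function $\Lambda$, and the corresponding tilted averages satisfy $\av{|y-\nabla\Lambda(k)|^2}\to0$ for almost every $k$.
\end{lemma}

\begin{proof}
The $\Lambda_m$ are concave and nondecreasing. Hence their gradients are locally bounded, a subsequence converges locally uniformly, and its gradients converge wherever the limit is differentiable \cite[Thms.~10.6, 10.9, 24.5]{Rock}. The tilted mean of $y_i$ is $\partial_i\Lambda_m$, and its variance is $-\partial_i^2\Lambda_m/n_m$. The integral of this variance over a compact box is $O(1/n_m)$, because $\partial_i\Lambda_m$ is bounded there. A further subsequence of the variances thus tends to zero almost everywhere.
\end{proof}

\section*{Appendix B: Derivation of the lower tail}
\renewcommand{\theequation}{B\arabic{equation}}\setcounter{equation}{0}

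Here $\kappa=1$. We write $\|k\|=\max_ik_i$ and ${\bf1}=(1,\dots,1)$.

\medskip\noindent{\it Properties of $V$.}
The function $V$ is nondecreasing. Rescaling time shows that it is homogeneous of degree $1/2$. The path $\omega_i=-2\ln(1+t\|k\|^{1/2})$ gives
\begin{equation}
0\le V(k)\le K\|k\|^{1/2}. \label{Vbound}
\end{equation}
Let $V_J$ be the restriction of $V$ to the open face $O_J$. The minimum of $C^{-1}[h]$ over the coordinates outside $J$ is $(C_J)^{-1}[h_J]$. Hence $V_J$ is given by Eq.~(\ref{V}) for the units in $J$ alone, with the matrix $C_J$.

As an infimum of affine functions, $V_J$ is concave in $k$. It is convex in the variables $u_i=\ln k_i$, because the cost is jointly convex in $(u,\omega)$. It thus has a supergradient and a subgradient at each point. It is therefore differentiable and, being concave, continuously differentiable.

We also have
\begin{equation}
V(k+\epsilon{\bf1})\to V(k)\qquad(\epsilon\downarrow0) \label{cont}
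\end{equation}
for every $k\in[0,\infty)^N$. To see this, follow a nearly optimal path for $k$ up to a time $T$ at which $\sum_ik_ie^{\omega_i(T)}$ is small. Such times exist because the cost is finite. Bound the remaining cost for $k+\epsilon{\bf1}$ by Eq.~(\ref{Vbound}), and let $\epsilon\to0$ with $T$ fixed.

\begin{lemma}
Let $\Lambda\ge0$ be concave on $O_J$, and put $\zeta_i=k_i\partial_i\Lambda$. If $\frac12C_J[\zeta]\ge b\cdot k$ almost everywhere, then $\Lambda\ge V_J$. If equality holds almost everywhere and $\Lambda\le K\|k\|^{1/2}$, then $\Lambda=V_J$.
\end{lemma}

\begin{proof}
We omit $J$ and regard $\Lambda$ and $V$ as functions of $u$, so that $\zeta=\nabla_u\Lambda$. Put $U(u)=\sum_ib_ie^{u_i}$, and let $\ell$ be the distance of the Riemannian metric $2U\,C^{-1}[du]$. The cost of a piece of the path $u+\omega$ is at least its length, with equality for a suitable parametrization. Hence
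\begin{equation}
V(u)\le\ell(u,u')+V(u'). \label{DP}
\end{equation}
The hypothesis says that the Riemannian norm of $\nabla_u\Lambda$ is at least one almost everywhere.

At any point $u'$, a limit of gradients at nearby points gives a supergradient $\zeta$ of norm at least one. In the direction $-C\zeta$, the function $\Lambda$ therefore decreases at least at unit rate with respect to $\ell$. For $0<\theta<1$, it follows that $u'\mapsto\Lambda(u')+\theta\ell(u,u')$ has no local minimum. Its minimum on the Euclidean ball of radius $r$ about $u$ is attained at a boundary point $u_r$, and $\theta\ell(u,u_r)\le\Lambda(u)$.

Take a path from $u$ to $u_r$ of length at most $\Lambda(u)/\theta+1/r$. Its Euclidean length is at least $r$, so it contains a point $u'$ with $U(u')^{1/2}=O(1/r)$. Equations (\ref{Vbound}) and (\ref{DP}) give $V(u)\le\Lambda(u)/\theta+O(1/r)$. Letting $r\to\infty$ and $\theta\to1$ proves the first assertion.

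In the case of equality, $\Lambda$ is 1-Lipschitz for $\ell$. For any path $\omega$ of finite cost, $\Lambda(u)-\Lambda(u+\omega(T))$ is then at most that cost. Along a sequence of times $T$ we have $U(u+\omega(T))\to0$, and hence $\Lambda(u+\omega(T))\to0$. Thus $\Lambda\le V$.
\end{proof}

\begin{proof}[Proof of Theorem 2(a)]
Let $\Lambda_R(k)=-R^{-1/2}\ln\int e^{-Rk\cdot x}dp\ge0$. By Eq.~(\ref{norm}), $\limsup\Lambda_R(k)\le K\|k\|^{1/2}$. Given any sequence $R\to\infty$, apply Lemma 2 with $y=\sqrt R\,x$ and $n=\sqrt R$. Since $z_i=k_iy_i$, Eq.~(\ref{id}) shows that the subsequential limit $\Lambda$ satisfies
\begin{equation}
\frac12\Gamma[\zeta]=k\cdot v(0),\qquad\zeta_i=k_i\partial_i\Lambda, \label{Meik}
\end{equation}
almost everywhere. With $M=L$, Lemma 3 gives $\Lambda=V$. This proves Eq.~(\ref{tail}) in the open orthant.

Now let $k\in O_J$, where the units in $J$ are uninhibited. Monotonicity and Eq.~(\ref{cont}) give $\limsup\Lambda_R(k)\le V(k)$. For the opposite bound put $g=e^{-Rk\cdot x}$. The difference $L(\chi_rg)-\chi_rLg$ is bounded uniformly in $r\ge1$ and tends to zero pointwise. The function $Lg$ is bounded above because $H_i\ge0$. Fatou's lemma therefore gives $\int Lg\,dp\ge0$, that is,
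\[
\frac12\av{C_J[z]}\ \ge\ \av{k\cdot a}\ \ge\ b\cdot k+\sum_{i\in J}k_i\av{F_i(x_i)} .
\]
Apply Lemma 2 to the law of $\sqrt R\,x_J$. We have $\av{x_i}=O(R^{-1/2})$ for $i\in J$, so the last sum tends to zero. Every subsequential limit on $O_J$ thus satisfies the inequality of Lemma 3, and is at least $V_J$.
\end{proof}

\noindent{\it Passage to the faces.}
We now drop the assumption that any unit is uninhibited. Since $\Lambda=V$ is continuously differentiable, Eq.~(\ref{Meik}) holds everywhere in the open orthant. For $k\in O_J$, let $k^\epsilon$ be obtained by replacing the zero coordinates by $\epsilon$. Concavity, monotonicity and Eq.~(\ref{cont}) give
\[
0\le\sum_{l\notin J}\zeta_l(k^\epsilon)\le V(k^\epsilon)-V(k)\to0 ,
\]
and each term of the sum is nonnegative. The concave functions $k\mapsto V(k^\epsilon)$ converge to $V_J$, so their gradients converge as well. Therefore
\begin{equation}
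\frac12\Gamma_J[\zeta]=\sum_{i\in J}k_iv_i(0),\qquad\zeta_i=k_i\partial_iV_J,\qquad\mbox{on every }O_J. \label{face}
\end{equation}
For $M=L$ this, together with Euler's relation, is Eq.~(\ref{eik}).

\section*{Appendix C: Rigidity of the noise covariance}
\renewcommand{\theequation}{C\arabic{equation}}\setcounter{equation}{0}

We prove Eq.~(\ref{rigid}) for the pair $(1,2)$. In each case below we shall find functions $P_1$, $P_2$ and $Q>0$ of $(k_1,k_2)$ such that
\begin{equation}
C_{11}P_1+C_{22}P_2=2C_{12}Q,\qquad\Gamma_{11}P_1+\Gamma_{22}P_2=2\Gamma_{12}Q. \label{PQ}
\end{equation}
If $\tau_1=\tau_2$, these give $\Gamma_{12}=\tau_1C_{12}$, as required. If $\tau_1\ne\tau_2$, they can be solved as
\begin{equation}
P_1=r_1Q,\qquad P_2=r_2Q, \label{r}
\end{equation}
with constants $r_1$ and $r_2$. Here $r_1r_2\ne1$. Otherwise we would have $2|C_{12}|=|C_{11}r_1+C_{22}r_2|\ge2(C_{11}C_{22})^{1/2}$, which contradicts positive definiteness. It then suffices to prove $r_1=r_2=0$, since this gives $C_{12}=\Gamma_{12}=0$.

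\begin{lemma}
Let $1/2<\kappa\le1$ and $q_1,q_2>0$. Let $C$ and $\Gamma$ be symmetric $2\times2$ matrices with $C$ positive definite. Let $\Lambda$ be concave and nondecreasing on $(0,\infty)^2$, and put $\zeta_i=k_i(\partial_i\Lambda)^\kappa$. If
\begin{equation}
C[\zeta]=\sum_iC_{ii}q_ik_i,\qquad\Gamma[\zeta]=\sum_i\Gamma_{ii}q_ik_i \label{two}
\end{equation}
almost everywhere, then $\Gamma_{12}=\tau_1C_{12}=\tau_2C_{12}$, where $\tau_i=\Gamma_{ii}/C_{ii}$.
\end{lemma}

\begin{proof}
Put $y=\nabla\Lambda$. By Alexandrov's theorem, $y$ is differentiable relative to its domain at almost every point, and its derivative $Dy$ is symmetric \cite[Thm.~13.51]{RW}.

Suppose that the set $\{y_2=0\}$ has positive measure. At almost every point of it $\partial_1y_2=0$. On the same set the first equation of (\ref{two}) reads $C_{11}k_1^2y_1^{2\kappa}=\sum_iC_{ii}q_ik_i$, so that $\partial_2y_1>0$ at almost every point of it. This contradicts symmetry. Hence $y_2>0$, and likewise $y_1>0$, almost everywhere.

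Equation (\ref{PQ}) now holds with $P_i=q_ik_i-\zeta_i^2$ and $Q=\zeta_1\zeta_2>0$. We may assume Eq.~(\ref{r}), which becomes
\[
q_1y_1^{-\kappa}=\zeta_1+r_1\zeta_2,\qquad q_2y_2^{-\kappa}=\zeta_2+r_2\zeta_1 .
\]
Solving for $k$, we get $k={\cal K}(y)$ with
\[
{\cal K}_1=\frac{q_1y_1^{-2\kappa}-r_1q_2(y_1y_2)^{-\kappa}}{1-r_1r_2},\qquad
{\cal K}_2=\frac{q_2y_2^{-2\kappa}-r_2q_1(y_1y_2)^{-\kappa}}{1-r_1r_2}.
\]
By the chain rule, $D{\cal K}(y)\,Dy$ is the identity almost everywhere. Thus $Dy$ is invertible and $D{\cal K}(y)$ is symmetric. The symmetry means that $r_1q_2\,y_1=r_2q_1\,y_2$ almost everywhere. Differentiating this relation gives $(r_1q_2,-r_2q_1)\,Dy=0$. Hence $r_1=r_2=0$.
\end{proof}

\noindent{\it The case $\kappa=1$.}
Equation (\ref{face}) with $J=\{i\}$, used for both $L$ and $M$, gives $2v_i(0)=\Gamma_{ii}q_i$. With $J=\{1,2\}$ it then gives Eq.~(\ref{two}) for $\Lambda=V_{\{1,2\}}$. Lemma 4 proves Eq.~(\ref{rigid}).

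\begin{proof}[Proof of Theorem 2(b)]
By part (a), the two models have the same $V_J$ for $J\subset\{1,2\}$. Since $V_{\{i\}}=2(q_ik_i)^{1/2}$, they have the same $q_1$ and $q_2$. Equation (\ref{eik}) for the two models is therefore Eq.~(\ref{two}) with $\Gamma=C'_{\{1,2\}}$. Lemma 4 gives $c'_{12}=c_{12}$.
\end{proof}

\noindent{\it Reduction to a pair for $\kappa<1$.}
Fix a nonempty $J$, and let $k_J$ range over a compact set of positive vectors. In Eq.~(\ref{id}) choose $k_l=R^{-1/2}$ for $l\notin J$. For large $R$ the weight lies between $\exp(-KR\sum_ix_i)$ and $\exp(-\sqrt R\sum_ix_i)$. By Eq.~(\ref{norm}) its integral is at least $e^{-o(\sqrt R)}$. The tilted measure therefore still concentrates at the origin, together with all its moments.

For $l\notin J$ we have $z_l=x_l^\kappa$, so $\av{z_l^2}\to0$. Equation (\ref{id}) for $L$ shows that $\av{|z|^2}$ is bounded. By the Cauchy--Schwarz inequality, all terms with an index outside $J$ vanish in the limit, and
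\[
\frac12\av{\Gamma_J[z_J]}\to\sum_{i\in J}k_iv_i(0).
\]
With $J=\{i\}$, comparison of $L$ and $M$ again gives $2v_i(0)=\Gamma_{ii}q_i$. With $J=\{1,2\}$ we conclude that
\begin{equation}
\av{\Gamma_J[z_J]}\to\sum_{i=1}^2\Gamma_{ii}q_ik_i, \label{pair}
\end{equation}
and the same holds with $C$ in place of $\Gamma$.

Put $y=R^{1/(2\kappa)}(x_1,x_2)$ and $n=R^{1-1/(2\kappa)}$, so that $z_i=k_iy_i^\kappa$. Let $\nu_R$ be the image under $x\mapsto y$ of $\exp(-\sqrt R\sum_{l\ge3}x_l)\,p$, normalized by $\int e^{-n(y_1+y_2)}d\nu_R=1$. The function $\Lambda_R=-n^{-1}\ln\int e^{-nk\cdot y}d\nu_R$ vanishes at $(1,1)$. Its gradient $\av{y}$ is locally bounded as $R\to\infty$, because $\av{y_i^{2\kappa}}$ is bounded and $2\kappa\ge1$. Thus $\Lambda_R$ is locally bounded.

\medskip\noindent{\it The case $1/2<\kappa<1$.}
Here $n\to\infty$, and Lemma 2 applies. Along a subsequence, $z_i$ converges in mean square to $k_i(\partial_i\Lambda)^\kappa$ for almost every $k$. Equation (\ref{pair}) becomes Eq.~(\ref{two}), and Lemma 4 proves Eq.~(\ref{rigid}).

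\medskip\noindent{\it The case $\kappa=1/2$.}
Here $n=1$, and the Laplace transforms of $\nu_R$ stay bounded at every positive $k$. A subsequence of $\nu_R$ therefore converges vaguely to a measure $\nu$ on $[0,\infty)^2$. The integrals of $f(y)e^{-k\cdot y}$ converge for every continuous $f$ of polynomial growth, by the bound at $k/2$. In particular $\nu\ne0$. Equation (\ref{pair}) gives Eq.~(\ref{PQ}) with
\[
P_i=k_i\int(q_i-k_iy_i)\,e^{-k\cdot y}d\nu,\qquad Q=k_1k_2\int\sqrt{y_1y_2}\;e^{-k\cdot y}d\nu .
\]
Divide the first equation of (\ref{PQ}) by $k_2$ and let $k_2\to\infty$. Dominated convergence leaves $C_{22}q_2\int_{\{y_2=0\}}e^{-k_1y_1}d\nu=0$. The same argument applies to the other axis. Thus $\nu$ is carried by the open quadrant, and $Q>0$.

We may again assume Eq.~(\ref{r}). By uniqueness of the Laplace transform, $P_1=r_1Q$ means that
\[
q_1\nu=\partial_1(y_1\nu)+r_1\,\partial_2(\sqrt{y_1y_2}\,\nu)
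\]
in the sense of distributions, and similarly for $P_2$. In the open quadrant put $\sigma=\sqrt{y_1y_2}\,\nu$ and $Y_i=\sqrt{y_i}\,\partial_i$. Let $s_i=q_i-1/2=2H_i(0)/C_{ii}$, which is positive by (M3). The two equations become
\[
(Y_1+r_1Y_2)\,\sigma=s_1y_1^{-1/2}\sigma,\qquad(Y_2+r_2Y_1)\,\sigma=s_2y_2^{-1/2}\sigma .
\]
Since $r_1r_2\ne1$, they express both first derivatives of $\sigma$ as smooth multiples of $\sigma$. Hence $\sigma$ is a smooth function, and it is positive on some open set. The two operators on the left commute. Applying them in both orders gives
\[
\Big(\frac{r_2s_1}{y_1}-\frac{r_1s_2}{y_2}\Big)\sigma=0 .
\]
The bracket vanishes on an open set only if $r_1=r_2=0$. This completes the proof of Eq.~(\ref{rigid}) for all $1/2\le\kappa\le1$.

\end{document}
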